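# Deterministic Safe Approximations of Gaussian Chance-Constrained Linear Matrix Inequalities Beyond the Arrow Bound

Claude

*Autonomous unpublished manuscript*

We consider an $n\times n$ linear matrix inequality (LMI) that is affinely perturbed by $d$ independent random variables and must hold with probability $1-\epsilon$, where $\epsilon\le 0.1$. The arrow approximation of Ben-Tal and Nemirovski can overestimate the perturbations by a factor of order $\sqrt{\ln(n/\epsilon)}$. For every power of two $m$ with $4\le m\le 2\ln(1/\epsilon)$ we construct, without randomization, a system of LMIs that is safe for Gaussian and for bounded zero-mean perturbations. In the Gaussian case it loses only a factor $O(\sqrt{\ln(n/\epsilon)/m})$. Its size is $N^{O(1)}\exp\{O(m\ln^{11}(m+\ln N))\}$, where $N=\max[nd,16]$. For the largest $m$, the loss matches, up to an absolute constant, a worst-case lower bound that holds for all convex safe approximations when $d\ge n$. When $\epsilon$ is a fixed negative power of $N$, polynomial size suffices for a loss of $O((\ln\ln N)^{11/2})$.

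*Key words:* chance constraints; linear matrix inequalities; random matrices; derandomization

**1. Introduction.** The subject of this paper is the chance constraint

$$\mathrm{Prob}\Big\{\mathcal A_0[x]+\sum_{l=1}^d\zeta_l\mathcal A_l[x]\succeq0\Big\}\ge1-\epsilon,\tag{1}$$

where the symmetric $n\times n$ matrices $\mathcal A_l[x]$ are affine in the decision vector $x$, and the $\zeta_l$ are independent. Ben-Tal and Nemirovski [3] replace (1) with the LMI

$$\mathrm{Arrow}(\vartheta\mathcal A_0[x],\mathcal A_1[x],\dots,\mathcal A_d[x])\succeq0.\tag{2}$$

Here $\mathrm{Arrow}(P,A_1,\dots,A_d)$ has diagonal blocks $P$, the blocks $A_l$ in the rest of its first row and column, and zeros elsewhere. Their Theorem 3.1 and Corollary 3.1 show that (2) implies (1) once a large-deviation hypothesis is verified, either in advance or by simulation. The choice $\vartheta^{-1}=O(\sqrt{\ln(n/\epsilon)})$ is valid for all data; see So [17], Cheung et al. [6], and Tropp [18]. As a result, (2) may reject decisions that tolerate perturbations of order $\sqrt{\ln(n/\epsilon)}$ times larger than the actual ones. No choice of $\vartheta$ valid for all data cures this (§5).

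Two lines of work reduce the loss. The first uses random scenarios with amplified perturbations or rescaled decisions (Nemirovski and Shapiro [13], Choi et al. [7]). Its guarantees hold up to a probability of bad sampling. The second sharpens the noncommutative Khintchine inequality behind (2). Bandeira et al. [1, 2] remove the logarithm for sufficiently noncommutative coefficients, and Wang et al. [19] derandomize inequalities of this kind. These bounds are not claimed to be tight for all coefficients. One can instead use moments of order $m$, or the polynomials of degree $m$ that underlie the method of [2], but this produces objects of size $d^{\Theta(m)}$. To our knowledge, no deterministic approximation of polynomial size was known to improve on the order $\sqrt{\ln(n/\epsilon)}$ for general data.

We use moments of order $m$ while replacing $d^{\Theta(m)}$ with a fixed polynomial in $nd$ times $\exp\{m\ \mathrm{polylog}(m+\ln N)\}$. The resulting system depends only on $n,d,m,\epsilon$ and is safe with certainty. For Gaussian perturbations it gains a factor of order $\sqrt m$ over (2) (Theorem 3.2). The result is asymptotic: the constants are large, and we do not propose the system for practical computation.

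In §2 we fix the assumptions and explain the approach. Section 3 presents the approximation and derives its properties from those of a deterministic sample, which is built in §4. Section 5 gives the lower bounds. Two auxiliary results are proved in the appendix.

**2. Goals, assumptions, strategy.** Throughout, $0<\epsilon\le0.1$ and $N=\max[nd,16]$. The letters $c,C$ denote positive absolute constants that may change from line to line. As in [3], the $\zeta_l$ are independent with zero means, and either

(A.1) all $\zeta_l$ take values in $[-1,1]$, or

(A.2) all $\zeta_l$ are $\mathcal N(0,1)$.

**Definition 2.1.** A system of convex constraints on $x$ and additional variables is *safe* if every $x$ that extends to a feasible solution satisfies (1). It is *$\kappa$-tight* if $x$ extends to a feasible solution whenever

$$\mathrm{Prob}_{\zeta\sim\mathcal N(0,I_d)}\Big\{\mathcal A_0[x]+\kappa\sum_l\zeta_l\mathcal A_l[x]\succeq0\Big\}\ge1-\epsilon.\tag{3}$$

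Thus, minimizing over a safe $\kappa$-tight system gives a feasible decision that is at least as good as the optimal one for $\kappa$ times larger Gaussian perturbations.

**2.1. The strategy.** Normalize $\vartheta\mathcal A_0[x]$ to $I$ and put $X=\sum_l\zeta_lA_l$. Under (A.2), condition (2) reads $\mathbf EX^2\preceq I$. We would like to require instead that

$$X^2\preceq G^{1/m}\quad\text{for a random matrix }G\succeq0\text{ with }\mathbf EG\preceq I.\tag{4}$$

This condition is convex, and we show that it has the desired safety and tightness. It involves infinitely many matrices, so the main task is to replace the distribution of $X$ by an explicit finite one.

We reduce the number of terms in $X$ in stages. Wick's formula writes a moment of $X$ as a sum over pairings of the factors. Pairs of distant factors barely notice a reduction, provided that it preserves the covariance in operator norm. Pairs of nearby factors can be evaluated with little memory, so a generator for branching programs preserves them. A comparison inequality separates the two kinds of pairs at a small cost per stage.

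Reduction in stages follows Kane et al. [11] and Celis et al. [4]. Estimating the derivative of a trace moment along a Gaussian interpolation is the method of [1].

**3. Approximating chance-constrained LMIs.**

**3.1. Preliminaries.** We write $\|\cdot\|$ for the spectral norm. For a possibly random matrix $F$, let $|F|_p=(\mathbf E\,\mathrm{tr}(F^*F)^{p/2})^{1/p}$. For random $H\succeq0$ and $p\ge1$ put

$$\|H\|_{(p)}=\sup\{|b^*Hb|_p:\ b\in\mathbf C^{n\times n}\text{ deterministic},\ |b|_{2p}\le1\}.$$

This quantity is monotone and subadditive. For symmetric $Y$ we have $\|Y^2\|_{(p)}=\sup_b|Yb|_{2p}^2$. Taking $b$ scalar, and using the Araki–Lieb–Thirring inequality, gives

$$n^{-1}\mathbf E\,\mathrm{tr}H^p\le\|H\|_{(p)}^p\le\|\mathbf EH^p\|.\tag{5}$$

By Pisier [16, Lemma 1.7 and Chapter 2], $\|H\|_{(p)}$ is the norm of $H$ in $M_n(L_p)$ for the natural operator space structure of $L_p$. In particular, the norm of a direct sum is the largest norm of its blocks. Hence, for deterministic $c_j$ and random $H_j\succeq0$,

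$$\Big|\sum_jc_j^*H_jc_j\Big|_p\le\Big|\sum_jc_j^*c_j\Big|_p\max_j\|H_j\|_{(p)}.\tag{6}$$

For a centered symmetric Gaussian matrix $X$ let $\sigma_*(X)^2=\max_{\|e\|_2=1}\mathbf E(e^TXe)^2$. We use the following standard facts.

* *Gaussian concentration.* One has $\mathrm{Var}\|X\|\le\sigma_*^2$ and $\mathbf Ee^{t\|X\|}\le e^{t\mathbf E\|X\|+t^2\sigma_*^2/2}$. The $L_p$ norm of $\|X\|$ exceeds its median by at most $C\sqrt p\,\sigma_*$.
* *Matrix Laplace bounds* [18]. One has $\mathbf E\|X\|\le\sqrt{2\ln(2n)\|\mathbf EX^2\|}$. For independent $0\preceq\Pi_i\preceq I$ and $t>0$, one has $\mathbf E\|\sum\Pi_i\|\le(\ln n+e^t\|\sum\mathbf E\Pi_i\|)/t$.
* *Noncommutative Khintchine inequality* [3, (68)]. For independent standard Gaussian $g_l$ and $p\ge 2$,
$$\Big|\sum g_lB_l\Big|_p^2\le Cp\max\Big[\Big|\sum B_lB_l^*\Big|_{p/2},\Big|\sum B_l^*B_l\Big|_{p/2}\Big].$$

The first lemma converts a bound on $\|\cdot\|_{(2q)}$ into a condition like (4). The splitting in its proof is a standard device from the theory of smooth entropies.

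**Lemma 3.1.** *Let $q\ge2$, and let $H\succeq0$ be a real random matrix with $\|H\|_{(2q)}\le1$. Then $H\preceq CG^{1/q}$ for a random $G\succeq0$ with $\mathbf EG\preceq I$.*

*Proof.* Suppose first that the probability space is finite. The random symmetric matrices dominated by some $G^{1/q}$ with $G\succeq0$, $\mathbf EG\preceq I$ form a closed convex set. By separation, it suffices to prove $\mathbf E\,\mathrm{tr}FH\le C$ for every random $F\succeq0$ such that the maximum of $\mathbf E\,\mathrm{tr}FG^{1/q}$ over these $G$ is $1$.

Taking $G=I$ gives $\mathbf E\,\mathrm{tr}F\le1$. The Lagrange multiplier of the constraint $\mathbf EG\preceq I$ has trace at most $1$. Adding $I/n$ to it gives $\rho\succ0$ with $\mathrm{tr}\rho\le2$ and

$$\mathbf E\,\mathrm{tr}FG^{1/q}\le1+\mathbf E\,\mathrm{tr}\rho G\qquad\text{for all random }G\succeq0.$$

For $j\ge1$ let $P_j=4^{(q-1)j}\rho$, and let $\Delta_j$ be the positive part of $F-P_j$. Choose $G$ to be $4^{qj}$ times the projector onto the range of $\Delta_j$. This gives $\mathbf E\,\mathrm{tr}\Delta_j\le4^{-j}$.

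Since $F\preceq P_j+\Delta_j$, we have $F^{1/2}=[P_j^{1/2},\Delta_j^{1/2}]\,W_j$ for a contraction $W_j$. Thus $F^{1/2}=u_j+w_j$, with $u_ju_j^T\preceq P_j$ and $|w_j|_2\le2^{-j}$. Put $u_0=0$ and $v_j=u_j-u_{j-1}$. Then

$$F^{1/2}=\sum_{j\ge1}v_j,\qquad v_jv_j^T\preceq4^{qj}\rho,\qquad|v_j|_2^2\le9\cdot4^{-j}.$$

Let $p=2q$, $p'=p/(p-1)$, and $F_j=\rho^{-1/(2p)}v_jv_j^T\rho^{-1/(2p)}\preceq4^{qj}\rho^{1/p'}$. Operator monotonicity gives $F_j^{p'-1}\preceq4^{qj(p'-1)}\rho^{1/p}$. Therefore

$$|F_j|_{p'}\le4^{j/2}(9\cdot4^{-j})^{1/p'}\le9\cdot4^{-j/4}.$$

It follows that $|\rho^{-1/(2p)}F^{1/2}|_{2p'}\le\sum_j|F_j|_{p'}^{1/2}\le C$. Hölder's inequality yields $\mathbf E\,\mathrm{tr}FH\le C|\rho^{1/(2p)}H\rho^{1/(2p)}|_p\le C$.

In general, choose a finite-valued $H'\succeq0$ with $\mathbf E\|H-H'\|^{2q}\le1$. Apply the finite case to $H'/2$, add $\|H-H'\|^qI$ to the resulting $G$, and divide by $2$. □

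**Lemma 3.2.** *Let $X$ be a centered symmetric Gaussian matrix with $X^2\preceq G^{1/q}$, where $q\ge2$, $G\succeq0$, and $\mathbf EG\preceq I$. Then $\mathbf E\|X\|\le C\sqrt{1+q^{-1}\ln n}$.*

*Proof.* By concavity, $\mathbf EX^2\preceq I$. Let $\Pi$ be the spectral projector of $G$ for $(8^q,\infty)$. Then $\mathbf E\Pi\preceq8^{-q}I$ and $\|X(I-\Pi)\|\le\sqrt8$. Take $h=\lceil1+6q^{-1}\ln n\rceil$ independent copies $(X_i,\Pi_i)$. The Laplace bound with $t=q$ gives $\mathbf E\|\sum\Pi_i\|\le h/4$.

The matrix $\bar X=h^{-1/2}\sum X_i$ has the law of $X$. Let $\psi$ be a unit vector, depending only on $\bar X$, with $|\psi^T\bar X\psi|=\|\bar X\|$. Splitting $\psi=(I-\Pi_i)\psi+\Pi_i\psi$ gives

$$\sqrt h\|\bar X\|\le\sqrt8\,h+\Big(\sum_i\|X_i\psi\|_2^2\Big)^{1/2}\Big\|\sum_i\Pi_i\Big\|^{1/2}.$$

Each $X_i-h^{-1/2}\bar X$ is independent of $\bar X$ and has the law of $\sqrt{1-1/h}\,X$. With $\lambda=\mathbf E\|X\|$ we therefore have

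$$\mathbf E\sum_i\|X_i\psi\|_2^2\le\mathbf E\|X\|^2+h\le\lambda^2+1+h.$$

Taking expectations above gives $\lambda\le\sqrt{8h}+(\lambda+\sqrt{h+1})/2$, so $\lambda\le8\sqrt h$. □

The next theorem supplies the finite distribution. It is proved in §4.

**Theorem 3.1.** *Given $n,d$ and a power of two $m\ge4$, one can construct deterministically, in time*

$$N^C\exp\{Cm\ln^{11}(m+\ln N)\},\tag{7}$$

*a set $V$, vectors $\zeta^v\in\{\pm1\}^d$ whose coordinates are four-wise independent and unbiased for uniform $v\in V$, and a list $\Omega$. Each $\omega\in\Omega$ specifies indices $v_1,\dots,v_K\in V$ and signs $e_1,\dots,e_K$, and the following holds. For a family $U=(U_v)_{v\in V}$ of symmetric $n\times n$ matrices put*

$$Y_\omega(U)=K^{-1/2}\sum_{i=1}^Ke_iU_{v_i},\qquad X_U=|V|^{-1/2}\sum_{v\in V}g_vU_v,$$

*with $\omega$ uniform and $g_v$ independent standard Gaussian. If all $\|U_v\|\le1$, then for all integers $1\le q\le2m$,*

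$$\|Y^2\|_{(q)}\le C\big(\|X_U^2\|_{(q)}+1/m\big),\qquad\|X_U^2\|_{(q)}\le C\big(\|Y^2\|_{(q)}+1/m\big).$$

**3.2. The approximation.** Let $m=2^k$ and $W_v=\sum_l\zeta_l^vA_l$. The system $\mathcal S_m(P,A_1,\dots,A_d)$ has symmetric matrix variables $U_v$ and $G_{\omega,1},\dots,G_{\omega,k+1}$. With $G_{\omega,0}=Y_\omega(U)$, it reads

$$\begin{aligned}
&\text{(a)}\quad-\sqrt mP\preceq U_v\preceq\sqrt mP,\qquad v\in V,\\
&\text{(b)}\quad\mathrm{Arrow}\big(P,\{\sqrt{m/|V|}\,(W_v-U_v)\}_{v\in V}\big)\succeq0,\\
&\text{(c)}\quad\begin{bmatrix}P&G_{\omega,j}\\G_{\omega,j}&G_{\omega,j+1}\end{bmatrix}\succeq0,\qquad\omega\in\Omega,\ 0\le j\le k,\\
&\text{(d)}\quad|\Omega|^{-1}\sum_\omega G_{\omega,k+1}\preceq P.
\end{aligned}\tag{8}$$

**Theorem 3.2 (main result).** *There are absolute constants $c,C$ with the following property. Let $m$ be a power of two with $4\le m\le2\ln(1/\epsilon)$, and let $\vartheta=c\sqrt{m/\ln(n/\epsilon)}$. Then the system of LMIs $\mathcal S_m(\vartheta\mathcal A_0[x],\mathcal A_1[x],\dots,\mathcal A_d[x])$*

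(i) *is safe under (A.1) and under (A.2);*

(ii) *is $\kappa$-tight with $\kappa=C\sqrt{\ln(n/\epsilon)/m}$;*

(iii) *has size and deterministic construction time at most (7), apart from the description of the maps $\mathcal A_l[\cdot]$.*

**Corollary 3.1.** *Put $\kappa_*=\sqrt{\ln(n/\epsilon)/\ln(1/\epsilon)}$.*

(i) *For the largest admissible $m$ the system is $C\kappa_*$-tight. Its size is polynomial in $N$ if $\ln(1/\epsilon)\le\ln N/(\ln\ln N)^{11}$.*

(ii) *For every $\epsilon\le0.1$, some admissible $m$ gives size polynomial in $N$ and tightness*

$$C\max\Big[\kappa_*,\ (\ln\ln N)^{11/2}\sqrt{\ln(n/\epsilon)/\ln N}\Big].$$

(iii) *If $\epsilon=N^{-a}\le0.1$ with $a$ fixed, then tightness $O((\ln\ln N)^{11/2})$ is attained with polynomial size, and tightness $O(1)$ with size $N^{O((\ln\ln N)^{11})}$.*

For (ii), take the largest admissible $m\le\max[4,\ln N/(\ln\ln N)^{11}]$. The other claims follow by substitution. Proposition 5.1 shows that the order $\kappa_*$ cannot be improved. Theorem 3.2 rests on the following two-sided statement.

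**Proposition 3.1.** *Let $X=\sum_l\zeta_lA_l$ with $\zeta\sim\mathcal N(0,I_d)$.*

(i) *If $\mathcal S_m(I,A_1,\dots,A_d)$ is feasible, then $\mathbf E\|X\|\le C\sqrt{1+m^{-1}\ln n}$ and $\sigma_*(X)\le C/\sqrt m$.*

(ii) *If $\beta:=(\mathbf E\|X\|^{4m})^{1/(4m)}\le c$, then this system is feasible.*

*Proof.* Put $R_v=W_v-U_v$. By pairwise independence, $X$ has the law of $X_U+X_R$. For $P=I$, (8.b) says that $\mathbf E_vR_v^2\preceq I/m$.

By operator monotonicity of the square root, (8.c) and (8.d) imply that

$$Y^2\preceq G^{1/m}\quad\text{for some }G\succeq0\text{ with }\mathbf EG\preceq I.\tag{9}$$

Conversely, (9) gives a solution of (8.c) and (8.d), namely $G_{\omega,j}=G_\omega^{2^{j-1}/m}$.

(i) By (9) and (5), $\|Y^2\|_{(m)}\le1$. Theorem 3.1, applied to $U/\sqrt m$, gives $\|X_U^2\|_{(m)}\le C$. Testing with $b=ee^T$ bounds the $L_{2m}$ norm of the Gaussian variable $e^TX_Ue$ by $C$. Hence $\sigma_*(X_U)\le C/\sqrt m$. Lemmas 3.1 and 3.2 with $q=m/2$ give $\mathbf E\|X_U\|\le C\sqrt{1+m^{-1}\ln n}$. Finally, (8.b) gives $\sigma_*(X_R)\le m^{-1/2}$ and $\mathbf E\|X_R\|\le\sqrt{2\ln(2n)/m}$.

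(ii) Assume $\beta>0$. We truncate as in Haagerup and Musat [10]: let $U_v$ be $W_v$ with the eigenvalues of modulus above $\sqrt m\beta$ replaced by zero. Then $R_v^2\preceq W_v^4/(m\beta^2)$. Four-wise independence and Jensen's inequality give $\|\mathbf E_vW_v^4\|\le(\pi/2)^2\beta^4$. Thus $\mathbf E_vR_v^2\preceq3\beta^2I/m$, and (8.a) and (8.b) hold for small $c$.

The map $B\mapsto\mathbf E_vR_vBR_v$ has norm at most $3\beta^2/m$ for the spectral and trace norms, and hence for every Schatten norm. For $|b|_{4m}\le1$, the Khintchine inequality therefore gives $|X_Rb|_{4m}\le C\beta$. Since $|Xb|_{4m}\le\beta$, we get $\|X_U^2\|_{(2m)}\le C\beta^2$.

Theorem 3.1, applied to $U/(\sqrt m\beta)$, gives $\|Y^2\|_{(2m)}\le C\beta^2$. For small $c$, Lemma 3.1 with $q=m$ yields (9). □

*Proof of Theorem 3.2.* Write $A_l=\mathcal A_l[x]$ and $X=\sum_{l\ge1}\zeta_lA_l$. Feasibility of (8) is preserved when a common congruence is applied to all matrices, and when $P$ is increased.

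(i) Feasibility implies $A_0\succeq0$. For $t>0$ put $P_t=\vartheta A_0+tI$ and $\hat X=P_t^{-1/2}XP_t^{-1/2}$. Under (A.2), Proposition 3.1(i) gives

$$\mathbf Ee^{s\|\hat X\|}\le\exp\{Cs\sqrt{1+m^{-1}\ln n}+Cs^2/m\},\qquad s\ge0.$$

Under (A.1), $\zeta$ is dominated in the convex order by $\mathcal N(0,(\pi/2)I_d)$ [3, Proposition 5.2]. So the same bound holds with a larger $C$.

By Markov's inequality, $\|\hat X\|\le C\sqrt{\ln(n/\epsilon)/m}\le1/\vartheta$ with probability at least $1-\epsilon$, if $c$ is small. On this event $A_0+X\succeq-(t/\vartheta)I$. Now let $t\downarrow0$.

(ii) Assume (3). By symmetry, $-A_0\preceq\kappa X\preceq A_0$ with probability at least $1-2\epsilon$. Hence $A_0\succeq0$ and every $A_l$ vanishes on $\ker A_0$. Define $\hat X=A_0^{-1/2}XA_0^{-1/2}$ using the pseudoinverse.

The median of $\|\hat X\|$ is at most $1/\kappa$. Also $\mathrm{Prob}\{\kappa e^T\hat Xe<-1\}\le\epsilon$ for all unit $e$, so $\sigma_*(\hat X)\le C/(\kappa\sqrt{\ln(1/\epsilon)})$. Since $m\le2\ln(1/\epsilon)$, the $L_{4m}$ norm of $\|\hat X\|$ is at most $C/\kappa$.

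When $\kappa\vartheta$ is a sufficiently large constant, Proposition 3.1(ii) applies to $\hat X/\vartheta$. Congruence by $(\vartheta A_0)^{1/2}$ gives the required solution.

(iii) This follows from Theorem 3.1. □

**4. Building the sample.** This section proves Theorem 3.1. Logarithms written $\log$ are to base two.

**4.1. Two tools.** The first tool is a matrix sampler. Nearly optimal matrix samplers are due to Xun and Zuckerman [20] and Cheng and Wu [5]. We claim no novelty for the next lemma. The appendix proves it with the parameters that we need.

**Lemma 4.1.** *There are absolute constants $c_0,C$ with the following property. Let $D$ be a power of two and $L$ an integer with $\log D\le L\le c_0D$. There is a polynomial-time map $\mathrm{Samp}_L:\{0,1\}^{CD}\times\{0,1\}^s\to\{0,1\}^D$, where $2L\le s\le CL\log^2D$, such that the following holds. For every function $f$ from $\{0,1\}^D$ to symmetric contractions of order at most $2^D$, all but a fraction $2^{-3D}$ of the strings $z$ satisfy*

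$$\|\mathbf E_uf(\mathrm{Samp}_L(z,u))-\mathbf Ef\|\le2^{-L}.$$

The second tool is the generator of Forbes and Kelley [9], with a bound that does not depend on the order of the matrices. A *program* reads at most $h$ distinct bits of $y\in\{0,1\}^H$ in a fixed order. It has one initial state and at most $W$ states after each step. Each transition is labelled by a complex matrix of norm at most $1$. The output $F(y)$ is the ordered product of the labels encountered.

**Lemma 4.2.** *Given $h\ge2$, $H$, $W$, and $\delta\in(0,1)$, there is an efficiently generated distribution of $y$, using*

$$O\big(\log h\,[\log H+\log h\log(hW/\delta)]\big)$$

*random bits, under which $\mathbf EF(y)$ is within $\delta$ in spectral norm of its value for uniform $y$, for every such program.*

**4.2. The construction.** Put $\mu=2m=2^\nu$. Let $\Lambda_0$ be a large absolute integer, and set $\Lambda=\Lambda_0\log D$. Here $D$ is the least power of two with $D\ge C\log N$ and $\mu\Lambda\le c_0D$. Thus $D=O(\log N+m\log m)$. Put

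$$V=\{0,1\}^D,\qquad\xi=2^{-\Lambda/8},\qquad\eta=1/M,$$

where $M$ is the power of two in $[8\nu^2,16\nu^2)$. Since $\mu\le D$, the choice of $\Lambda_0$ makes $\xi$ smaller than any prescribed negative power of $\mu$. We use this without further comment. The vectors $\zeta^v$ come from the standard four-wise independent space, which needs $O(\log N)$ bits.

For $0\le i\le\nu$ let $L_i=2^{-i}\mu\Lambda$. Let $I_i=\{0,1\}^{s_i}$ be the set of arguments $u$ of $\mathrm{Samp}_{L_i}$. An element $\omega$ consists of the seeds of the following independent objects.

1. A uniform string $z\in\{0,1\}^{CD}$.
2. For $0\le i<\nu$, a table $y_i:I_{i+1}\to I_i\times I_i$. Its domain is split into $M$ equal parts. The parts are filled independently by Lemma 4.2, with $h=2\mu s_i$, $\log W=Cm\log^6D$, and $\delta=2^{-\mu\Lambda}$.
3. Signs $e_1,\dots,e_K$ that are unbiased and $2\mu$-wise independent, where $K=|I_\nu|^2$.

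Given $z$ and the tables, define a distribution $\pi_i$ on $V$ as follows. Draw $j_i,u_i\in I_i$ and $u_{i+1}\in I_{i+1},\dots,u_\nu\in I_\nu$ uniformly and independently. Determine $(j_a,u_a)=y_a(j_{a+1})$ for $a=i-1,\dots,0$, and output

$$v=\bigoplus_{a=0}^\nu\mathrm{Samp}_{L_a}(z,u_a).$$

For $i=\nu$, the $K$ choices of $(j_\nu,u_\nu)$ give the indices $v_1,\dots,v_K$.

Each of the $\nu M=O(\log^3D)$ parts uses $O(m\log^8D)$ bits. The signs use $O(m\log^3D)$ bits. Thus $\log|\Omega|=O(D+m\log^{11}D)$, which gives (7).

Now fix contractions $U_v$, an integer $1\le q\le\mu$, and $b$ with $|b|_{2q}\le1$. Two distributions on $V$ are *$\delta$-close* if their expectations of $U_v\otimes U_v$ differ by at most $\delta$ in norm.

Call $z$ *good* if the conclusion of Lemma 4.1 holds for every $L_i$ and every shift, by an element of $V$, of the function $f(v)=\mathrm{Diag}\{U_v\otimes U_v,U_v^2\}$. A union bound shows that $z$ is good with probability at least $1-2^{-D}$.

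**4.3. A comparison inequality.** Let $\mathcal M$ assign a signed measure on $V$ to each $t\in\mathbf Z_q$. Define

$$Z(\mathcal M)=\sum_{\sigma}\ \sum_{v_1,\dots,v_q}\ \prod_{s}\mathcal M(\sigma(s)-s)(v_s)\ \ \mathrm{tr}\prod_{s=1}^q\big(b^*U_{v_s}U_{v_{\sigma^{-1}(s)}}b\big),\tag{10}$$

where $\sigma$ runs over the permutations of $\mathbf Z_q$. We call $(s,\sigma(s))$ a *chord* and $t=\sigma(s)-s$ its *lag*. A chord joins two letters $U$ with the same index. Each trace in (10) has modulus at most $1$.

For $0\le t<q$ and a parameter $r\in(0,1)$ put

$$|t|=\min[t,q-t],\qquad\varphi(t)=\frac{r^t+r^{q-t}}{1+r^q}.$$

Then $r^{|t|}\le\varphi(t)\le\min[1,2r^{|t|}]$. A *model* is a function $\mathcal M(t)=\alpha+\varphi(t)\alpha'$, where $\alpha,\alpha'$ are nonnegative measures of total mass at most $3$ together.

For a model, Wick's formula gives $Z=\mathbf E\,\mathrm{tr}\prod_s(b^*X_s^*X_sb)$. Here $X_s=\sum_v\gamma_{s,v}U_v$, and the $\gamma_{s,v}$ are circular complex Gaussians, independent for different $v$, with $\mathbf E\bar\gamma_{s,v}\gamma_{s+t,v}=\mathcal M(t)(v)$.

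This expectation has an operator form. Let $\Gamma$ be the Mehler operator on $L_2$ of the standard Gaussian measure on $\mathbf R^{2|V|}$. It multiplies Hermite polynomials of degree $j$ by $r^j$. Mehler's formula shows that, for polynomials $f_s$,

$$\mathrm{Tr}(\Gamma f_1\cdots\Gamma f_q)/\mathrm{Tr}\,\Gamma^q=\mathbf E\prod_sf_s(g_s),$$

where $(g_s)$ is a Gaussian sequence with independent coordinates and covariance $(r^t+r^{q-t})/(1-r^q)$ at lag $t$. This covariance is proportional to $\varphi(t)$.

We realize the $\alpha'$-part of $X_s$ as multiplication by a linear matrix function, and the $\alpha$-part as an ordinary random matrix. Let $\mathbf X$ be their sum, and put

$$B=b\otimes\Gamma^{1/2},\qquad S=\mathbf XB,\qquad\tau=\mathbf E\,\mathrm{Tr}(\cdot)/\mathrm{Tr}\,\Gamma^q.$$

Then $Z=\tau((S^*S)^q)\ge0$. Write $Q=Z^{1/q}$. In $L_{2q}(\tau)$ the norm of $S$ is $Q^{1/2}$, and the norm of $B$ is at most $1$. By (10), $Q\le3q$. For a random model we write $\bar Q=(\mathbf EZ)^{1/q}$.

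**Lemma 4.3.** *Along the segment from a model $\mathcal M$ to a model $\mathcal M'$, wherever $Q>0$, the derivative of $Q$ equals $\sum_tc_t(\mathcal M'(t)-\mathcal M(t))$. Here the $c_t$ are linear functionals, nonnegative on nonnegative measures. For $\delta$-close distributions $\pi,\pi'$,*

$$|c_t(\pi-\pi')|\le2(\delta/2)^{2|t|/q},\qquad|c_0(\pi-\pi')|\le\|\mathbf E_\pi U_v^2-\mathbf E_{\pi'}U_v^2\|.$$

*In particular, $Q(\mathcal M)\le Q(\mathcal M')$ if $\mathcal M(t)\le\mathcal M'(t)$ for all $t$.*

*Proof.* Differentiating (10) singles out one chord. By cyclic invariance we obtain the stated formula with

$$c_t(\pi)=Q^{1-q}\sum_v\pi(v)\,\tau\big(U_v(SS^*)^tU_v\cdot B(S^*S)^{q-1-t}B^*\big).$$

Each summand is the trace of a product of two positive operators, so $c_t$ is nonnegative on nonnegative measures.

The norm of $(SS^*)^t$ in $L_{q/t}(\tau)$ is $Q^t$. The norm of $B(S^*S)^{q-1-t}B^*$ in the dual space is at most $Q^{q-1-t}$. The map $F\mapsto\sum_v(\pi-\pi')(v)U_vFU_v$ has norm at most $2$ on $L_1(\tau)$ and $L_\infty(\tau)$, and at most $\delta$ on $L_2(\tau)$. Interpolation bounds its norm on $L_{q/t}(\tau)$ by $2(\delta/2)^{2|t|/q}$. Hölder's inequality gives the first bound. For $t=0$ the map is applied to the identity, which gives the second. □

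**4.4. One stage.** Fix a good $z$, an index $i<\nu$, and the tables $y_0,\dots,y_{i-1}$. Put

$$\pi=\pi_i,\qquad L=L_{i+1},\qquad t_0=\mu\Lambda/L,\qquad r=(1+\eta)^{-1/t_0}.$$

Let $\pi_w$ denote the distribution $\pi_i$ conditioned on $(j_i,u_i)=w$. For a part $J$ of $I_{i+1}$, filled by a table $y$, set $\pi^y=|J|^{-1}\sum_{j\in J}\pi_{y(j)}$. Then $\pi=\mathbf E_w\pi_w$, and $\pi_{i+1}$ is the average of $M$ independent copies of $\pi^y$.

The variable $u_{i+1}$ is still free in $\pi_w$. Since $z$ is good, each $\pi_w$ is $2^{-L}$-close to the uniform distribution. Hence $\pi$ and $\pi^y$ are $2^{1-L}$-close for every $y$.

**Lemma 4.4.** *If $\pi',\pi''$ are $2^{1-L}$-close, and $\mathcal M$ and both arguments below are models, then*

$$Q\big(\mathcal M+\eta[\pi'+\varphi\pi'']\big)\le Q\big(\mathcal M+\eta[\pi''+(1+\eta)\varphi\pi']\big)+\xi.$$

*Proof.* By Lemma 4.3, it suffices to bound from above the sum over $t$ of

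$$(1-(1+\eta)\varphi(t))\,c_t(\pi')-(1-\varphi(t))\,c_t(\pi'').$$

For $|t|\le t_0$ we have $(1+\eta)\varphi(t)\ge1$, so this term is nonpositive. For $|t|>t_0$ it is at most $|c_t(\pi'-\pi'')|\le2\cdot2^{-2\Lambda}$. □

**Lemma 4.5.** *Let $\mathcal M$ be a model independent of $y$, let $0<a\le1$, and suppose that $\mathcal M+a\varphi\pi$ is a model. Then*

$$|\bar Q(\mathcal M+a\varphi\pi^y)-\bar Q(\mathcal M+a\varphi\pi)|\le C\xi.$$

*Proof.* By conditioning and Minkowski's inequality, we may assume that $\mathcal M$ is deterministic.

*Step 1: perturbations.* Let $\mathcal M_0$ be a model and $\mathcal E$ a signed function. Group the terms of $Z(\mathcal M_0+\mathcal E)$ by the number $p$ of chords weighted by $\mathcal E$. There are at most $\binom qpq^p$ ways to place these chords.

Fix a placement and the indices of these chords. The sum over the remaining chords is the $\tau$-trace of $(S^*S)^q$ with $2p$ factors replaced by $U_vB$ or $B^*U_v$. By Hölder's inequality, its modulus is at most $Q(\mathcal M_0)^{q-p}$.

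Suppose that for every placement the weights of the $p$ chords have total variation at most $\theta^p$, where $\theta\le\xi^2/(2q^2)$. Then, with $Q=Q(\mathcal M_0)$,

$$|Z(\mathcal M_0+\mathcal E)-Z(\mathcal M_0)|\le(Q+q\theta)^q-Q^q\le2\xi Z(\mathcal M_0)+\xi^q.\tag{11}$$

The last inequality follows by treating $Q\ge\xi/2$ and $Q<\xi/2$ separately. For random $\mathcal E$, the same bound holds for $\mathbf EZ(\mathcal M_0+\mathcal E)$ if the expected weights satisfy the hypothesis.

*Step 2: a uniform table.* Write $Z(y)=Z(\mathcal M+a\varphi\pi^y)$. Let $y$ be uniform, and take $\mathcal M_0=\mathcal M+a\varphi\pi$ and $\mathcal E=a\varphi\,|J|^{-1}\sum_j(\pi_{y(j)}-\pi)$.

Each of the $p$ chords now carries a uniform label $j\in J$. The expected weight vanishes if some label occurs exactly once. Otherwise at least $p/2$ labels repeat an earlier one, which has probability at most $2^p(q/|J|)^{p/2}$. Since $|J|\ge2^L\ge2^\Lambda$, we may use (11) with $\theta=4\sqrt{q/|J|}$. Thus

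$$|\mathbf E_{\rm unif}Z(y)-Z(\mathcal M_0)|\le2\xi Z(\mathcal M_0)+\xi^q.\tag{12}$$

*Step 3: removing long chords.* Put $t_1=2t_0M\Lambda$. Define $Z^\circ(y)$ like $Z(y)$, but with the summand $a\varphi(t)\pi^y$ deleted for $|t|>t_1$. At these lags $\varphi(t)\le2\cdot2^{-2\Lambda}$. So (11) gives, for every $y$,

$$|Z^\circ(y)-Z(y)|\le2\xi Z(y)+\xi^q.\tag{13}$$

*Step 4: short chords.* Expand $Z^\circ(y)$ by (10). Fix the permutation and the set of chords drawn from $\pi^y$. Fix also the indices of the other chords, and, for each chord drawn from $\pi^y$, its label $j$ and its free variables $u_{i+1},\dots,u_\nu$. This writes $Z^\circ(y)$ as a combination of traces, with nonnegative coefficients that do not depend on $y$ and sum to at most $(3q)^q$. In each trace, the two letters on a chord with label $j$ are functions of $y(j)$.

The probability that more than $4t_0$ labels repeat an earlier one is at most $2^q(q/|J|)^{4t_0}\le2^{-\mu\Lambda}$. Consider a trace with at most $4t_0$ repetitions. Replace its $q$ cyclic factors $bb^*$ by arbitrary matrices $B_1,\dots,B_q$. Let $\Delta(B_1,\dots,B_q)$ be the difference of its expectations under the generated and the uniform table.

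Suppose that one $B_s$ has trace norm at most $1$ and the others are contractions. Rotate the trace so that $B_s$ comes first. The remaining product is the output of a program that reads $y(j)$ at its first use and stores it until its last use.

A stored entry has a repeated label, or is being read, or belongs to a chord whose short arc crosses the current position or the starting position. Thus at most $4t_0+4t_1+3$ entries are stored at a time. They occupy

$$O(t_1s_i)=O(\mu M\Lambda^2\log^2D)=O(m\log^6D)$$

bits. Lemma 4.2 therefore gives $|\Delta|\le2^{-\mu\Lambda}$.

This holds for each position $s$. By multilinear complex interpolation, it also holds when all $|B_s|_q\le1$, and in particular for $B_s=bb^*$. Consequently,

$$|\mathbf EZ^\circ(y)-\mathbf E_{\rm unif}Z^\circ(y)|\le3(3q)^q2^{-\mu\Lambda}\le\xi^q.\tag{14}$$

By (12)–(14), each of $\mathbf EZ(y)$ and $Z(\mathcal M_0)$ is at most $1+C\xi$ times the other, plus $C\xi^q$. Take $q$th roots and use $Q\le3q$. □

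We now exchange $\pi$ for the $M$ copies $\pi^1,\dots,\pi^M$ of $\pi^y$, one at a time. A small auxiliary term $\gamma\varphi\pi$ makes each exchange possible, and it is reused in all of them. For $0\le j\le M$ put

$$\mathcal M_{j,\gamma}=\eta(\pi^1+\dots+\pi^j)+(1-j\eta)\pi+\gamma\varphi\pi.$$

For $j\ge1$ and $\eta\le\gamma\le2\eta$ we claim that

$$\bar Q(\mathcal M_{j,\gamma})\le\bar Q(\mathcal M_{j-1,\gamma+\eta^2})+C\xi,\qquad\bar Q(\mathcal M_{j-1,\gamma})\le\bar Q(\mathcal M_{j,\gamma+\eta^2})+C\xi.\tag{15}$$

For the first inequality, $\mathcal M_{j,\gamma}$ is $\eta[\pi^j+\varphi\pi]$ plus a model independent of $\pi^j$. Lemma 4.4 replaces the bracket by $\pi+(1+\eta)\varphi\pi^j$. Lemma 4.5 then replaces $\varphi\pi^j$ by $\varphi\pi$.

For the second, start from the summand $\eta[\pi+\varphi\pi]$ of $\mathcal M_{j-1,\gamma}$. Lemma 4.5 replaces the bracket by $\pi+\varphi\pi^j$. Lemma 4.4 then replaces it by $\pi^j+(1+\eta)\varphi\pi$.

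Iterate (15) $M$ times starting from $\gamma=\eta$, so that $\gamma$ ends at $2\eta$. By monotonicity and homogeneity of $Q$,

$$\bar Q(\pi_{i+1})\le(1+2\eta)Q(\pi_i)+CM\xi,\qquad Q(\pi_i)\le\bar Q(\pi_{i+1}+2\eta\pi_i)+CM\xi.\tag{16}$$

**4.5. Proof of Theorem 3.1.** For a model that does not depend on $t$, $Q^{1/2}$ is the norm $|Xb|_{2q}$ of a complex Gaussian matrix. Adding two such models corresponds to adding independent matrices.

For good $z$ let $a_i=(\mathbf EZ(\pi_i))^{1/(2q)}$, the expectation being over all tables. By (16) and the triangle inequality,

$$a_{i+1}\le(1+\eta)a_i+C\sqrt{M\xi},\qquad(1-\sqrt{2\eta})\,a_i\le a_{i+1}+C\sqrt{M\xi}.$$

Since $\sqrt{2\eta}\le1/(2\nu)$, each of $a_0,a_\nu$ is at most twice the other, plus $C\nu\sqrt{M\xi}$.

Let $\bar\pi$ be the uniform distribution on $V$. The variable $u_0$ is free in $\pi_0$, and $L_0=\mu\Lambda$. So Lemma 4.3 gives

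$$|Q(\pi_0)-Q(\bar\pi)|\le2^{-L_0}+2q2^{-2\Lambda}\le\xi.$$

The strings $z$ that are not good contribute at most $2^{-D}q^q\le\xi^q$ to $\mathbf EZ(\pi_\nu)$. Passing from complex to real Gaussian coefficients changes $|Xb|_{2q}$ by a factor of at most $\sqrt2$. Hence each of the two numbers

$$|X_Ub|_{2q},\qquad\Big|K^{-1/2}\sum_{i=1}^Kg_iU_{v_i}b\Big|_{2q}$$

is at most $C$ times the other, plus $Cm^{-1/2}$. The second norm includes the expectation over $z$ and the tables.

It remains to replace the $g_i$ by signs. Fully independent and $2\mu$-wise independent signs give the same norm. By Jensen's inequality, this norm is at most $\sqrt{\pi/2}$ times the Gaussian one.

For the converse we use Lindeberg's replacement argument. Let $f_i$ be the maximum of $\xi$ and the norm obtained when the first $i$ coefficients are Gaussian and the others are signs. Expand the $2q$th power of the norm in the $i$th coefficient. The moments of order $j\le3$ agree, and those of order $j\ge4$ differ by at most $(2q)^{j/2}$. By Hölder's and Jensen's inequalities, the expected multiplier of the $j$th power is at most $\binom{2q}jK^{-j/2}f_{i-1}^{2q-j}$ in modulus. Since $K\ge2^{4\Lambda}$,

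$$f_i^{2q}\le f_{i-1}^{2q}\Big(1+\sum_{j\ge4}\big[(2q)^{3/2}\xi^{-1}K^{-1/2}\big]^j\Big)\le f_{i-1}^{2q}(1+1/K).$$

Thus $f_K\le2f_0$. Squaring and taking the supremum over $b$ proves the theorem. □

**5. The price of convexity.** Let $\mathrm{ErfInv}(r)$ be the upper $r$-quantile of $\mathcal N(0,1)$. It is of order $\sqrt{\ln(1/r)}$ for $r\le0.2$.

**Proposition 5.1.** *For all $d\ge n$ and $\epsilon\le0.1$ there is a constraint (1) such that every convex approximation that is safe under (A.2) and $\kappa$-tight has*

$$\kappa\ge\frac{\mathrm{ErfInv}(2\epsilon/n)}{\mathrm{ErfInv}(\epsilon)}\ge c\sqrt{\frac{\ln(n/\epsilon)}{\ln(1/\epsilon)}}.$$

*Proof.* Let $x=(a,s)\in\mathbf R^{2n}$, and consider the matrix $\mathrm{Diag}\{a_i+\zeta_is_i\}$. Put $t=\kappa\,\mathrm{ErfInv}(\epsilon)$. For each $i$, the point with $a_i=nt$, $s_i=n$, and all other coordinates zero satisfies (3). By tightness and convexity, the approximation accepts the average of these points, which has $a_i=t$ and $s_i=1$ for all $i$.

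Safety requires $(1-p)^n\ge1-\epsilon$, where $p=\mathrm{Prob}\{\zeta_1<-t\}$. Hence $p\le2\epsilon/n$. □

The same example shows that (2) is safe for all data only if $\vartheta^{-1}\ge\mathrm{ErfInv}(2\epsilon/n)$. Now let $d=n-1\ge\ln(1/\epsilon)$, and take

$$A_0=I,\qquad A_l=td^{-1/2}(e_le_n^T+e_ne_l^T),$$

where the $e_l$ are the standard basis vectors. Then $\|\sum_l\zeta_lA_l\|=t\|\zeta\|_2/\sqrt d\le3t$ with probability at least $1-\epsilon$, while (2) accepts only $t\le\vartheta$. In this range, therefore, the tightness of (2) is no better than order $\sqrt{\ln(n/\epsilon)}$.

By Corollary 3.1(i), the best worst-case tightness of a convex safe approximation is smaller by a factor of order $\sqrt{\ln(1/\epsilon)}$. We have not shown that this optimum can be reached with polynomial size outside the range stated there. Nor do we prove tightness relative to the bounded distributions of (A.1).

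**Appendix A. Some proofs.**

*Proof of Lemma 4.1.* We sample blocks from one long string, as in Nisan and Zuckerman [15]. König and Renner [12] studied this operation in the matrix setting. The induction below is modelled on the multiplicativity argument of Devetak et al. [8].

**Lemma A.1.** *Let $\delta=1/200$ and $a\ge2\delta^{-3}$. Let $z_{ij}$, $i\le\ell$, $j\le M$, be independent uniform $a$-bit words. Let $F(w_1,\dots,w_\ell)$ be a matrix function of $\ell$ words with $0\preceq F\preceq I$ and $\mathbf EF\preceq2^{-a\ell/4}I$. Put*

$$\bar F=M^{-\ell}\sum_{T\in\{1,\dots,M\}^\ell}F(z_{1T_1},\dots,z_{\ell T_\ell}),\qquad p=\delta^3aM/2.$$

*Then $\|\bar F\|_{(p)}\le2^{-\ell/8}$.*

*Proof.* By continuity we may assume $F\succ0$. Let $\theta=1/a$, and let $F_i$ be the expectation of $F$ given $w_1,\dots,w_i$. Then $F_i\preceq2^aF_{i-1}$.

Fix $w_1,\dots,w_{i-1}$ and put $R(w_i)=F_{i-1}^{-\theta/2}F_i^\theta F_{i-1}^{-\theta/2}$. Operator monotonicity gives $R\preceq2I$. We first show that

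$$\Big\|M^{-1}\sum_jR(z_{ij})\Big\|_{(p)}\le2^{1/8}.\tag{17}$$

With $P=2^{\delta a}F_{i-1}$, let

$$E=F_{i-1}^{-\theta/2}\big[(P+F_i)^\theta-P^\theta\big]F_{i-1}^{-\theta/2}\succeq0.$$

Monotonicity gives $R\preceq2^\delta I+E$. Concavity gives

$$\mathbf EE\preceq2^\delta\big[(1+2^{-\delta a})^\theta-1\big]I\preceq\delta2^{-\delta a}I.$$

Let $\Pi$ be the spectral projector of $E$ for $(\delta,\infty)$. Then $\mathbf E\Pi\preceq2^{-\delta a}I$, and

$$R\preceq(1+\delta)(I-\Pi)R(I-\Pi)+(1+\delta^{-1})\Pi R\Pi\preceq(1+4\delta)I+4\delta^{-1}\Pi.$$

Let $W\succeq\delta^2MI$ be deterministic, and put $u=1/(\delta^2M)$. The matrix $\Pi'=W^{-1/2}\Pi W^{-1/2}$ satisfies $0\preceq\Pi'\preceq uI$ and $\mathbf E\Pi'\preceq u2^{-\delta a}I$. Since $(1+t)^p\le1+(t/u)e^{pu}$ on $[0,u]$ and $pu=\delta a/2$, we get $\mathbf E(I+\Pi')^p\preceq2I$. By (5),

$$|b^*(W+\Pi)b|_p\le2^{1/p}|b^*Wb|_p\qquad\text{for all }b.$$

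Removing the independent projectors one at a time gives

$$\Big\|\delta^2MI+\sum_j\Pi(z_{ij})\Big\|_{(p)}\le2^{M/p}\delta^2M\le2\delta^2M.$$

The left side of (17) is thus at most $1+12\delta\le2^{1/8}$.

Now let $H_i(w_1,\dots,w_i)$ be the average, over $T_{i+1},\dots,T_\ell$, of

$$F_i^{-\theta/2}F(w_1,\dots,w_i,z_{i+1,T_{i+1}},\dots,z_{\ell T_\ell})^\theta F_i^{-\theta/2}.$$

Then $H_\ell=I$, and $H_{i-1}=\sum_jc_j^*H_i(w_1,\dots,w_{i-1},z_{ij})c_j$, where

$$c_j=M^{-1/2}F_i(w_1,\dots,w_{i-1},z_{ij})^{\theta/2}F_{i-1}^{-\theta/2}.$$

Note that $\sum_jc_j^*c_j=M^{-1}\sum_jR(z_{ij})$. Apply (6) to the matrices $c_jb$ conditionally on $z_{i1},\dots,z_{iM}$, and then use (17). By backward induction, $\|H_i\|_{(p)}\le2^{(\ell-i)/8}$ for all arguments.

Since $F\preceq F^\theta$, we conclude that $\|\bar F\|_{(p)}\le\|F_0\|^\theta2^{\ell/8}\le2^{-\ell/8}$. □

To construct the sampler, let $a_0\ge2\cdot200^3$ be a fixed power of two, and let $c_0=1/(512a_0)$. Let $\ell$ be the power of two in $[128L,256L)$. Put $\lambda_i=2^{-i}D$ for $0\le i\le J$, where $\lambda_J=a_0\ell$. Let $z$ have $C_1D$ bits, with $C_1$ a large power of two.

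At step $i<J$, cut $z$ into $\ell$ groups of $M_i=C_1D/(2\lambda_i)$ words, each of $a_i=2\lambda_i/\ell$ bits. A choice $T_i$ of one word per group gives $2\lambda_i$ bits. Read them as an affine map $h_i$ of the field with $2^{\lambda_i}$ elements, and restrict $h_i$ to a fixed copy of $\{0,1\}^{\lambda_{i+1}}$. For $u=(T_0,\dots,T_{J-1},t)$ with $t\in\{0,1\}^{\lambda_J}$, set

$$\mathrm{Samp}_L(z,u)=h_0\circ\dots\circ h_{J-1}(t).$$

The length of $u$ is at least $2L$ and is $O(L\log^2D)$.

Fix arbitrary affine maps $h_0,\dots,h_{i-1}$; there are at most $2^{4D}$ choices. Let $\tilde f$ be $f\circ h_0\circ\dots\circ h_{i-1}$ minus its mean, and let $e(h)=\mathbf E_t\tilde f(h(t))$ with $t$ uniform in $\{0,1\}^{\lambda_{i+1}}$. Then $\|e\|\le2$. Pairwise independence gives $\mathbf E_he(h)^2\preceq4\cdot2^{-a_i\ell/4}I$.

Apply Lemma A.1 to $F=e^2/4$, for which $p\ell=cC_1D$. By (5) and Markov's inequality, $\|\bar F\|\le2^{-\ell/16}$ except with probability $2^{D-p\ell/16}$. In that case $\|\mathbf E_{T_i}e(h_i)\|\le2\cdot2^{-\ell/32}$.

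For large $C_1$, a union bound makes this true for all $i$ and all $h_0,\dots,h_{i-1}$, except with probability $2^{-3D}$. The errors of the $J\le L$ steps then telescope to at most $2L2^{-4L}\le2^{-L}$. □

*Proof of Lemma 4.2.* We follow [9], with Parseval's identity in the semidefinite order in place of the Frobenius norm. Put

$$t=\lceil C\log(hW/\delta)\rceil,\qquad\gamma=(2h)^{-2t},\qquad r=2\lceil\log h\rceil+2.$$

Take independent $\gamma$-biased strings $E_i,T_i\in\{0,1\}^H$. Each needs $O(\log(H/\gamma))$ random bits [14]. Set

$$y=E_1\oplus T_1\wedge\big(E_2\oplus T_2\wedge(\cdots(E_r\oplus T_r\wedge E_{r+1}))\big).$$

Number the bits in the order in which they are read. Let $P_{i,e}$ be the product of the first $i$ labels, multiplied by the indicator that the state is then $e$. Let $G_{i,e}$ be the product of the remaining labels starting from $e$. Group the Fourier characters $\chi_S$ with $|S|\ge t$ by the $t$th element of $S$. This gives

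$$F=\sum_{|S|<t}\hat F(S)\chi_S+\sum_{i,e}H_{i,e}G_{i,e},\qquad H_{i,e}=\sum_{|S|=t,\ \max S=i}\hat P_{i,e}(S)\chi_S.$$

Consider the input $E\oplus T\wedge U$, with $U$ uniform and $E,T$ independent and $\gamma$-biased. The nonconstant terms of the first sum contribute at most $\gamma h^t$ to the expectation.

Given $E$ and $T$, the factors $H_{i,e}$ and $G_{i,e}$ are independent, and $\|G_{i,e}\|\le1$. The conditional mean of $H_{i,e}$ is

$$\bar H=\sum_S\hat P_{i,e}(S)\chi_S(E)\mathbf 1\{T|_S=0\}.$$

Parseval's identity gives $\sum_S\hat P_{i,e}(S)\hat P_{i,e}(S)^*\preceq I$. Hence

$$\mathbf E\bar H\bar H^*\preceq(2^{1-t}+\gamma h^{2t})I\preceq3\cdot2^{-t}I.$$

By the Cauchy–Schwarz inequality, $\|\mathbf EH_{i,e}G_{i,e}\|\le2\cdot2^{-t/2}$. So replacing a uniform input by $E\oplus T\wedge U$ changes $\mathbf EF$ by at most $3hW2^{-t/2}$.

Fixing or flipping bits preserves the class of programs, so this replacement can be made $r$ times. Afterwards, the probability that at least $t$ of the $h$ bits are still free is at most $h^t2^{(1-t)r}\le2^{-t}$. If fewer are free, using $E_{r+1}$ instead of a uniform string costs at most $2^t\gamma$. The total error is at most $3rhW2^{-t/2}+3\cdot2^{-t}\le\delta$. □
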